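# A JUSTIFICATION OF THE LINEARIZED APPROACH TO WORST-CASE DESIGN IN TWO-PHASE SHAPE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Allaire and Dapogny proposed to replace the worst value of a cost, over all perturbations of amplitude $m$ of a shape, by the nominal cost plus $m$ times the $L^1$ norm of its shape gradient. We compare the two resulting optimization problems. The setting is linear elasticity in dimension $d\ge2$, with a stiff and a soft (nondegenerate) material, a convex design region enclosed in a stiff frame which carries the loads, and a positive penalization of the volume.

For the compliance, we prove that an explicit filter turns any near-minimizer of the linearized functional into a truly robust design: the excess of its worst-case value over the nominal infimum is within a constant factor of the best possible one, up to $O(m)$. This optimal excess is also comparable to the one caused by a perimeter penalization of weight $m$. Neither regularity of the shapes nor existence of an optimal shape is assumed. For arbitrary smooth functions of finitely many compliances, which include costs for compliant mechanisms, the guarantee holds with a Hölder exponent. The key is an a priori estimate: on nearly optimal shapes, the shape gradient controls the amount of microstructure. The constants depend on the contrast between the materials, and genuine holes are not covered.

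## Contents

1. Introduction
2. General setting and main notations
3. The shape gradient controls the microstructure
4. Near-optimality of the linearized approach
5. The limit of small uncertainties

References

## 1. Introduction

The performance of an optimized structure may depend on details of its geometry which no manufacturing process can reproduce. Worst-case design therefore minimizes the largest value of a cost $\mathcal C$ over all the shapes within a tolerance $m$ of the blueprint $\Omega$. Allaire and Dapogny [3] replaced this min-max problem by the minimization of
$$\mathcal C(\Omega)+\sup_{\|V\|_{L^\infty}\le m}\mathcal C'(\Omega)(V)+\ell|\Omega|,$$
where $\mathcal C'$ is the shape derivative and $\ell>0$ penalizes the volume. They present their method as formal. They check its accuracy for the compliance under perturbations of the thickness or of the moduli, but leave open whether, under geometric uncertainty, the shapes it produces are good for the original problem.

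Taylor's formula does not answer this question, for three reasons:

- *The expansion is not uniform in the shape.* It requires $m$ to be small compared with the features of $\Omega$. But the nominal problem usually has no solution [2, 19], and optimized shapes get finer as $m$ decreases.
- *The perturbations are only small in $L^\infty$.* They may be rough, whereas shape derivatives refer to the $W^{1,\infty}$ norm.
- *An optimizer might exploit the approximation.* The linearized functional contains no perimeter. Nothing obviously prevents it from selecting a microstructure, much finer than $m$, whose interfaces happen to carry a small shape gradient.

The earlier work closest to this question falls into two groups.

On the one hand, the erosion-dilation formulation of [21, 22] evaluates perturbed designs directly, while [3, 14] and the recent work [23] use first-order models of the worst case. These approximations are assessed by expansion around a given design and by numerical experiments. To our knowledge, no estimate relates the optimal designs of a first-order geometric model to those of the exact one.

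On the other hand, perimeter penalization is the classical way to restore existence in two-phase design [5], and its effect on the optimal value is known for some uniform loads [16]. In adversarial machine learning, the exact worst case has been identified with a nonlocal perimeter [8], which converges to a classical one [9]. There is no state equation in that problem, and the linearized functional plays no role in those theorems.

The aim of this paper is to compare the linearized and exact problems at the level of their optimal designs. We do so for two ordered, nondegenerate elastic materials in a convex design region, the loads being applied outside this region. This is the classical setting of optimal design [2], and a soft ersatz material is also used in the computations of [3]. Let $J_0$ be the nominal infimum, and let $\mathcal J_m$ and $\widetilde{\mathcal J}_m$ be the exact and linearized functionals. For the compliance and similar monotone costs, our main result (Theorem 6) states that **every** measurable shape satisfies
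$$\mathcal J_m(F_m(\Omega))-J_0\le C\big(\widetilde{\mathcal J}_m(\Omega)-J_0+m\big),$$
where $F_m$ is an explicit geometric filter. Conversely, $\inf\widetilde{\mathcal J}_m-J_0\le2(\inf\mathcal J_m-J_0)$. Minimizing the linearized functional and then filtering is thus a constant-factor approximation method for the exact problem, up to an additive $O(m)$. This remains true when the optimal shapes develop microstructure and the excess is much larger than $m$.

The mechanism is the following. If a shape is nearly optimal, no deformation can decrease $\mathcal C+\ell|\cdot|$ by much. A deformation which squeezes the stiff phase saves volume, so it must increase $\mathcal C$ at first order, and the linearized term sees this increase. We construct deformations of amplitude $m$ which save a fixed fraction of all the volume involved in microstructure below the scale $m$. The linearized term is therefore large whenever such microstructure is present.

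Three limitations should be stated at once. Our constants degenerate as the soft material tends to void, so the traction-free model of [3] remains open. For non-monotone costs we only obtain a Hölder estimate, unless the displacement gradients are bounded. Finally, we prove that the exact and linearized optimal excesses have the same leading constant only for monotone costs, and only when the nominal problem has a minimizer of finite perimeter.

This article is organized as follows. Section 2 introduces the problem. Section 3 proves the a priori estimate, and Section 4 derives the comparison theorems from it. Section 5 studies the limit $m\to0$ and gives an example in which the price of robustness is of order $m^{2/3}$.

## 2. General setting and main notations

### 2.1. Description of the model problem

Let $D\subset\mathbb R^d$, $d\geq2$, be a bounded, connected Lipschitz domain, clamped on a part $\Gamma_D\subset\partial D$ of positive measure, and let $H=H^1_{\Gamma_D}(D)^d$. The *design region* $O$ is a nonempty convex open set with $\overline O\subset D$. A *shape* is a measurable set $\Omega\subset O$. It is *smooth* if $\Omega=O\cap\{\phi>0\}$, where $0$ is a regular value of $\phi\in C^\infty(\mathbb R^d)$.

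Two constant, possibly anisotropic Hooke's laws $A,B$ are given, with $B$ and $A-B$ positive definite on symmetric matrices. The soft material $B$ fills $O\setminus\Omega$. The stiff material $A$ fills $\Omega$ and the frame $D\setminus O$. We set
$$k_\Omega=1_{O\setminus\Omega},\qquad A_\Omega=A-k_\Omega(A-B),\qquad a_\Omega(u,v)=\int_DA_\Omega e(u):e(v)\,dx,$$
where $e(u)$ is the symmetric gradient. The first two functions are defined on all of $\mathbb R^d$.

The loads $f_1,\dots,f_N\in H'$ act away from the design region: they vanish on $H^1_0(O')^d$ for some open set $O'$ with $\overline O\subset O'\subset D$. The states $u^i_\Omega\in H$ and the compliances $c_i(\Omega)$ are defined by
$$a_\Omega(u_\Omega^i,v)=\langle f_i,v\rangle\quad\forall v\in H,\qquad c_i(\Omega)=\langle f_i,u^i_\Omega\rangle .$$
By Korn's inequality, the states are bounded in $H$ uniformly in $\Omega$. The vector $c(\Omega)$ lies in the box $K=\prod_i[c_i(O),c_i(\emptyset)]$. A *cost* is a function
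$$\mathcal C(\Omega)=\Phi(c_1(\Omega),\dots,c_N(\Omega)),\qquad\Phi\in C^2(\mathbb R^N).$$
It is called *monotone* if $\partial_i\Phi>0$ on $K$ for all $i$.

**Example 1.** The compliance, and positive combinations of compliances, are monotone costs. If $u$ is the state for a load $f$, then $\langle g,u\rangle$ is one quarter of the difference between the compliances for $f+g$ and $f-g$. Hence any smooth function of finitely many displacement averages measured in the frame is a cost. This includes the output of a force inverter or of a gripping mechanism.

Given $\ell>0$, the nominal functional, its infimum and the *excess* of a shape are
$$J(\Omega)=\mathcal C(\Omega)+\ell|\Omega|,\qquad J_0=\inf J,\qquad X(\Omega)=J(\Omega)-J_0.$$

### 2.2. The worst-case functionals

The dilation and erosion of a shape are
$$\Omega^{+m}=\{x\in O:\operatorname{dist}(x,\Omega)<m\},\qquad\Omega^{-m}=O\setminus(O\setminus\Omega)^{+m}.$$
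Let $\Theta_{ad}$ be the set of Lipschitz vector fields on $\mathbb R^d$ which vanish outside $O$. If $V\in\Theta_{ad}$ and $|\nabla V|\le\frac12$, then $I+V$ is a bi-Lipschitz map of $O$ onto itself. We consider two exact worst-case functionals:
$$\mathcal J_m(\Omega)=\ell|\Omega|+\sup\big\{\mathcal C(\Omega'):\ \Omega^{-m}\subset\Omega'\subset\Omega^{+m}\big\},\tag{1}$$
$$\mathcal J^{\rm reg}_m(\Omega)=\ell|\Omega|+\sup\big\{\mathcal C((I+V)(\Omega)):\ V\in\Theta_{ad},\ \|V\|_{L^\infty}<m,\ |\nabla V|\le\tfrac12\big\}.$$
The first one allows arbitrary defects within the tolerance, and the second one only regular deformations. We have $J\le\mathcal J_m^{\rm reg}\le\mathcal J_m$.

Lemma 3 below shows that $\mathcal C$ is shape differentiable at every shape. With $u^i=u^i_\Omega$ and $\sigma^i=A_\Omega e(u^i)$, its derivative is
$$\mathcal C'(\Omega)(V)=\sum_i\partial_i\Phi(c(\Omega))\int_O\big(2\sigma^i:(\nabla u^i\nabla V)-\sigma^i:e(u^i)\operatorname{div}V\big)\,dx.\tag{2}$$
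The *sensitivity* of $\Omega$ is
$$\mathcal S(\Omega)=\sup\{\mathcal C'(\Omega)(V):V\in\Theta_{ad},\ |V|\le1\}\in[0,+\infty].$$
For a smooth shape, this is the $L^1(\partial\Omega\cap O)$ norm of the usual two-phase shape gradient [4]. The linearized functional, defined as in [3, (62)], and the perimeter-penalized functional are
$$\widetilde{\mathcal J}_m(\Omega)=J(\Omega)+m\,\mathcal S(\Omega),\qquad\mathcal P_m(\Omega)=J(\Omega)+\ell m\operatorname{Per}(\Omega),$$
where $\operatorname{Per}$ is the perimeter relative to $O$. Each functional has a *price*:
$$\pi_{\rm wc}(m)=\inf\mathcal J_m-J_0,\qquad\pi_{\rm reg}(m)=\inf\mathcal J^{\rm reg}_m-J_0,$$
$$\pi_{\rm lin}(m)=\inf\widetilde{\mathcal J}_m-J_0,\qquad\pi_{\rm per}(m)=\inf\mathcal P_m-J_0 .$$

**Notations.** The positive constants $C$ (large) and $\kappa$ (small) depend only on the data $D,\Gamma_D,O,O',A,B,f_i,\Phi,\ell$, and may change from line to line. They never depend on the shape or on $m$. We write $|e_\Omega|^2=\sum_i|e(u^i_\Omega)|^2$ and $\delta_h\varphi=\varphi(\cdot+h)-\varphi$.

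## 3. The shape gradient controls the microstructure

We measure the amount of microstructure below the scale $r$ by
$$\omega_\Omega(r)=\sup_{|h|\le r}\|\delta_hk_\Omega\|_{L^1(\mathbb R^d)}.$$
This function satisfies $\omega_\Omega(nr)\le n\,\omega_\Omega(r)$ for integers $n\ge1$, and
$$\omega_\Omega(r)\le r\,(\operatorname{Per}(\Omega)+C).\tag{3}$$
For non-monotone costs we use a bound of the form
$$\|\nabla u^i_\Omega\|_{L^q(O)}\le M\quad(i=1,\dots,N),\qquad q\in(2,\infty],\quad\alpha:=1-\tfrac2q.\tag{4}$$
Whenever (4) is assumed, constants may also depend on $q$ and $M$.

The main result of this section says that, up to the excess, the sensitivity can replace the perimeter in (3).

**Theorem 1.** *Let $\Omega$ be a shape and $0<r\le1$.*

(i) *If the cost is monotone, then $\ \omega_\Omega(r)\le C\big(X(\Omega)+r\,\mathcal S(\Omega)+r\big)$.*

(ii) *For any cost, if $\Omega$ satisfies (4), then $\ \omega_\Omega(r)\le C\big(X(\Omega)^{1/(2-\alpha)}+r\,\mathcal S(\Omega)+r\big)$.*

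The proof requires four lemmas. The first one gathers classical facts.

### 3.1. Variations of the cost

**Lemma 2.** (i) *Any two shapes satisfy $|\mathcal C(\Omega')-\mathcal C(\Omega)|\le C\int_{\Omega\Delta\Omega'}|e_\Omega|^2dx$. If the cost is monotone, then*
$$\mathcal C(\Omega')-\mathcal C(\Omega)\le C\int_{\Omega\setminus\Omega'}|e_\Omega|^2dx-\kappa\int_{\Omega'\setminus\Omega}|e_\Omega|^2dx.\tag{5}$$
(ii) *There are $q>2$ and $M$ such that (4) holds for all shapes. In particular, $\mathcal C$ is continuous for the convergence in measure.*

*Proof.* (i): Drop the index $i$ and let $e=e(u_\Omega)$, $\sigma=A_\Omega e$. The primal and complementary energy principles give
$$-\int_O(A_{\Omega'}-A_\Omega)e:e\,dx\le c(\Omega')-c(\Omega)\le\int_O(A_{\Omega'}^{-1}-A_\Omega^{-1})\sigma:\sigma\,dx .$$
Since $B^{-1}-A^{-1}$ is positive definite, both claims follow from the mean value theorem for $\Phi$ on $K$.

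(ii): This is Meyers' estimate [17], and we recall the argument. Fix $\zeta\in C_c^\infty(O')$ equal to $1$ near $\overline O$, and let $v=\zeta u_\Omega$. As $A_\Omega=A$ on the support of $\nabla\zeta$,
$$-\operatorname{div}(A_\Omega e(v))=g\ \text{ in }\mathbb R^d,\qquad\|g\|_{L^2}+\|v\|_{H^1}\le C.\tag{6}$$
Let $\Pi$ be the projection onto symmetric gradients which is orthogonal for the product $\int A\xi:\eta$. Then
$$e(v)=e(v_0)+\Pi\big(k_\Omega A^{-1}(A-B)e(v)\big),$$
where $-\operatorname{div}(Ae(v_0))=g$, so that $e(v_0)$ is bounded in $H^1(\mathbb R^d)$. The map $A^{-1}(A-B)$ is a strict contraction for the norm defined by $A$. The singular integral $\Pi$ has an $L^q$ norm which tends to $1$ as $q\to2$. A Neumann series and Korn's inequality in $L^q$ conclude. $\square$

The next lemma is a Taylor formula whose remainder only involves the region which is deformed, and is insensitive to local rotations.

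**Lemma 3.** *Let $Q_1,\dots,Q_n$ be disjoint open subsets of $O$. Let $V\in\Theta_{ad}$ vanish outside their union, with $|\nabla V|\le\frac12$. Let $R^i_j$ be either zero or the skew part of the mean of $\nabla u^i_\Omega$ on $Q_j$. Set $G^i=\nabla u^i_\Omega-R^i_j$ on $Q_j$, $G^i=\nabla u^i_\Omega$ elsewhere, and $|G|^2=\sum_i|G^i|^2$. Then*
$$|\mathcal C((I+V)(\Omega))-\mathcal C(\Omega)-\mathcal C'(\Omega)(V)|\le C\int_O|\nabla V|^2|G|^2dx,\tag{7}$$
*and consequently*
$$-\ell\int_\Omega\operatorname{div}V\,dx\le X(\Omega)+\|V\|_{L^\infty}\,\mathcal S(\Omega)+C\int_O|\nabla V|^2(1+|G|^2)\,dx.\tag{8}$$

*Proof.* Let $\rho$ be the integral in (7). Put $\Psi=I+V$, $\Omega'=\Psi(\Omega)$ and $F=(I+\nabla V)^{-1}$. Hooke's laws act on general matrices through their symmetric parts.

• *The case of one compliance.* Drop the index $i$ and define
$$\tilde u=\Big(u+\sum_j1_{Q_j}R_jV\Big)\circ\Psi^{-1}\in H.$$
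Then $e(\tilde u)\circ\Psi$ is the symmetric part of $GF$, and $\langle f,\tilde u\rangle=\langle f,u\rangle$ since $\tilde u=u$ outside $O$. Testing the state equation with $1_{Q_j}R_jV$ shows that $\nabla u$ may be replaced by $G$ in (2). A change of variables then gives
$$a_{\Omega'}(\tilde u,\tilde u)=\int_DA_\Omega(GF):(GF)\det(I+\nabla V)\,dx=c(\Omega)-c'(\Omega)(V)+O(\rho).$$
For $w\in H$, let $\hat w=w\circ\Psi$. We have $\langle f,w\rangle=\langle f,\hat w\rangle=a_\Omega(u,\hat w)$, hence
$$a_{\Omega'}(u_{\Omega'}-\tilde u,w)=\int_D\big(A_\Omega G:\nabla\hat w-A_\Omega(GF):(\nabla\hat wF)\det(I+\nabla V)\big)dx.$$
The right-hand side is at most $C\rho^{1/2}\|\nabla w\|_{L^2}$. By Korn's inequality, $a_{\Omega'}(u_{\Omega'}-\tilde u,u_{\Omega'}-\tilde u)\le C\rho$. Therefore
$$c(\Omega')=2\langle f,\tilde u\rangle-a_{\Omega'}(\tilde u,\tilde u)+a_{\Omega'}(u_{\Omega'}-\tilde u,u_{\Omega'}-\tilde u)=c(\Omega)+c'(\Omega)(V)+O(\rho).$$

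• *General costs.* Since $\|G\|_{L^2}\le C$, we have $\rho\le C$ and $|c_i'(\Omega)(V)|\le C\rho^{1/2}$. Thus $|c(\Omega')-c(\Omega)|^2\le C\rho$, and (7) follows from Taylor's formula for $\Phi$. Finally,
$$|\Omega'|=|\Omega|+\int_\Omega\operatorname{div}V\,dx+O\Big(\int_O|\nabla V|^2dx\Big),\tag{9}$$
so that (8) is the inequality $J(\Omega')\ge J_0$. $\square$

### 3.2. Squeezing the microstructure

For a cube $Q\subset O$, let $\mu_Q=\min(|Q\cap\Omega|,|Q\setminus\Omega|)$ be the volume of the minority phase.

**Lemma 4.** *Let $\Omega$ be a shape and $0<r\le1$. There are finitely many disjoint open cubes $Q\subset O$ of side $2dr$, and a field $W\in\Theta_{ad}$ vanishing outside them, such that, with $\mu=\sum_Q\mu_Q$,*
$$\omega_\Omega(r)\le4\mu+Cr,\qquad|\nabla W|\le1,\qquad|W|\le dr,$$
$$\int_Q|\nabla W|^2dx\le C\mu_Q,\qquad-\int_\Omega\operatorname{div}W\,dx\ge\kappa\mu .$$

We use two known results on the unit cube $Q$. First, every $b\in L^2(Q)$ with zero mean is the divergence of some $w\in H^1_0(Q)^d$ with $\|\nabla w\|_{L^2}\le C\|b\|_{L^2}$ [7]. Second, for such a $w$ and any $\lambda>0$, there is $w_\lambda\in W_0^{1,\infty}(Q)^d$ with $|\nabla w_\lambda|\le C\lambda$ and $|\{w_\lambda\ne w\}|\le C\lambda^{-2}\|\nabla w\|_{L^2}^2$ [1, 12]. Maps which change the volume of a prescribed set are studied, with other aims, in [13].

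*Proof.* • *Choice of the cubes.* Let $h$ attain the supremum defining $\omega_\Omega(r)$. For a uniformly random translate of the grid of side $2dr$, the points $x$ and $x+h$ lie in the same cube with probability at least $\frac12$. So for some translate, this happens for at least half of the set $\{\delta_hk_\Omega\neq0\}$.

A cube $Q\subset O$ contains a measure at most $2\mu_Q$ of such points $x$, since one of $x$ and $x+h$ is in the minority phase. Cubes outside $\overline O$ contain none, and those meeting $\partial O$ have total volume at most $Cr$. This proves the first inequality.

• *Construction in one cube.* By scaling, let $Q$ be the unit cube. Let $E=Q\cap\Omega$, $b=|E|-1_E$ and $\nu=\|b\|^2_{L^2}=|E|(1-|E|)\in[\mu_Q/2,\mu_Q]$. With $w$ and $w_\lambda$ as above, $\|\nabla w_\lambda\|_{L^2}^2\le C\nu$, uniformly in $\lambda$. As $|b|\le1$,
$$-\int_E\operatorname{div}w_\lambda\,dx=\int_Qb\operatorname{div}w_\lambda\,dx=\nu+\int_{\{w_\lambda\ne w\}}b\operatorname{div}(w_\lambda-w)\,dx\ge\nu-\frac{C\nu}\lambda .$$
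Fix $\lambda$ so that the right-hand side is at least $\nu/2$, and let $W$ be a small fixed multiple of $w_\lambda$ in $Q$. $\square$

To use this field in (8), we must control the strain where the phases mix, although it need not be bounded. We use difference quotients in the manner of [20]. The point is that the error term can be written with the strain of the soft phase only, which near-optimality controls.

**Lemma 5.** *Assume that the cost is monotone. Every measurable $Y\subset O\setminus\Omega$ satisfies*
$$\int_Y|e_\Omega|^2dx\le C(|Y|+X(\Omega)).\tag{10}$$
*Moreover, for each $i$ and $h\in\mathbb R^d$, the function $v=\zeta u_\Omega^i$ of (6) satisfies*
$$\int_{\mathbb R^d}\big(|\delta_h\nabla v|^2+|\delta_hk_\Omega|\,|e(v)|^2\big)dx\le C\big(\omega_\Omega(|h|)+X(\Omega)+|h|^2\big).\tag{11}$$

*Proof.* Inequality (10) follows from (5) and $J(\Omega\cup Y)\ge J_0$.

Let $k=k_\Omega$, $e=e(v)$, $Y_1=\{\delta_hk=-1\}$ and $Y_2=\{\delta_hk=1\}$. The sets $Y_1$ and $Y_2+h$ lie in $O\setminus\Omega$, and $|Y_1|+|Y_2|\le\omega_\Omega(|h|)$. Let $\hat A=B$ where $k=k(\cdot+h)=1$, and $\hat A=A$ elsewhere. Checking the four cases gives
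$$\delta_h(A_\Omega e)=\hat A\,\delta_he+(A-B)\big(1_{Y_1}e-1_{Y_2}\,e(\cdot+h)\big).$$
Take the difference $\delta_h$ of (6) and test it with $\delta_hv$. The right-hand side is $\int g\cdot\delta_{-h}\delta_hv\,dx\le C|h|\,\|\delta_h\nabla v\|_{L^2}$. Korn's inequality in $\mathbb R^d$ yields
$$\|\delta_h\nabla v\|^2_{L^2}\le C\Big(\int_{Y_1}|e|^2dx+\int_{Y_2+h}|e|^2dx+|h|^2\Big),$$
and (10) bounds the first term in (11). For the second term, use $|e|^2\le2|e(\cdot+h)|^2+2|\delta_he|^2$ on $Y_2$, and (10) again. $\square$

*Proof of Theorem 1.* Write $X,\mathcal S,\omega$ for the quantities attached to $\Omega$. Apply (8) to $V=tW$, where $W$ is given by Lemma 4 and $0<t\le\frac12$:
$$\kappa t\mu\le X+Ctr\mathcal S+Ct^2(\mu+Z),\qquad Z=\int_O|\nabla W|^2|G|^2dx.\tag{12}$$

(i): Take for $R^i_j$ the mean rotations. For one load, let $(\nabla u)_Q$ and $e_Q$ be the means of $\nabla u$ and $e(u)$ on $Q$, and let $o_Q=\int_Q|\nabla u-(\nabla u)_Q|^2dx$. On $Q$ we have $G=\nabla u-(\nabla u)_Q+e_Q$, so
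$$\int_Q|\nabla W|^2|G|^2dx\le2o_Q+C\mu_Q|e_Q|^2 .$$
Choose $Y_Q\subset Q\setminus\Omega$ with $|Y_Q|=\mu_Q$. Then $\mu_Q|e_Q|^2\le2\int_{Y_Q}|e(u)|^2dx+2o_Q$. Furthermore, (11) gives
$$\sum_Qo_Q\le Cr^{-d}\int_{|h|\le2d^{3/2}r}\|\delta_h\nabla v\|_{L^2}^2\,dh\le C(\omega(r)+X+r^2).$$
Apply (10) to $\bigcup_QY_Q$ and recall that $\omega(r)\le4\mu+Cr$. Summing over the loads, we obtain $Z\le C(\mu+X+r)$. For a small fixed $t$, the term $Ct^2\mu$ is absorbed in (12), and $\mu\le C(X+r\mathcal S+r)$.

(ii): Take $R^i_j=0$. Since $|\nabla W|\le1$ and $\int|\nabla W|^2\le C\mu$, Hölder's inequality gives $Z\le C\mu^\alpha$. Also $\mu\le C\mu^\alpha$. If $\mu>0$, choose for $t$ a small fixed multiple of $\mu^{1-\alpha}$. Then (12) becomes $\mu^{2-\alpha}\le C(X+\mu^{1-\alpha}r\mathcal S)$, whence $\mu\le C(X^{1/(2-\alpha)}+r\mathcal S)$.

In both cases, the first inequality of Lemma 4 concludes. $\square$

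## 4. Near-optimality of the linearized approach

### 4.1. Worst-case design for monotone costs

The filter is a majority vote, followed by a dilation:
$$E_r(\Omega)=\big\{x\in O:\ |\Omega\cap B_r(x)|\ge\tfrac12|O\cap B_r(x)|\big\},\qquad F_m(\Omega)=E_m(\Omega)^{+m}.$$
It requires no elasticity solve. Its first step is the averaging and projection commonly used in density methods [22]. The main result of this article is the following.

**Theorem 6.** *Assume that the cost is monotone. There is a constant $C$ such that, for all $0<m\le1$:*

(i) *If $\mathcal G_m$ is any of $\widetilde{\mathcal J}_m$, $\mathcal P_m$, $\mathcal J_m^{\rm reg}$, then every shape $\Omega$ satisfies*
$$\mathcal J_m(F_m(\Omega))-J_0\le C\big(\mathcal G_m(\Omega)-J_0+m\big).$$

(ii) *Any two prices $\pi,\pi'$ among $\pi_{\rm wc},\pi_{\rm reg},\pi_{\rm lin},\pi_{\rm per}$ satisfy $\pi(m)\le C(\pi'(m)+m)$.*

(iii) *If $\widetilde{\mathcal J}_m(\Omega)$ exceeds by at most $m$ the infimum of $\widetilde{\mathcal J}_m$ over smooth shapes (in particular, over all shapes), then*
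$$\mathcal J_m(F_m(\Omega))-J_0\le C\big(\inf\mathcal J_m-J_0+m\big).$$

We need two lemmas. The first one estimates the effect of the filter.

**Lemma 7.** *Let $\Omega$ be a shape, $0<r\le1$, $s>0$ and $E=E_r(\Omega)$.*

(i) *$|\Omega\setminus E|\le C\omega_\Omega(r)$. If the cost is monotone, then $\int_{\Omega\setminus E}|e_\Omega|^2dx\le C(\omega_\Omega(r)+X(\Omega)+r^2)$.*

(ii) *Every $x\in E^{+s}$ satisfies $|\Omega\cap B_{r+s}(x)|\ge\kappa r^d$, and $|E^{+2r}\setminus\Omega|\le C\omega_\Omega(r)$.*

(iii) *Every competitor $\Omega'$ in the definition (1) of $\mathcal J_s(E^{+s})$ satisfies $E\subset\Omega'\subset E^{+2s}$.*

*Proof.* By convexity, $|O\cap B_r(x)|\ge\kappa r^d$ for $x\in O$. If $x\in\Omega\setminus E$, then $k_\Omega(x)=0$, while $k_\Omega=1$ on half of $O\cap B_r(x)$. Hence
$$1_{\Omega\setminus E}\le Cr^{-d}\int_{|h|<r}|\delta_hk_\Omega|\,dh,$$
and (i) follows, using (11) for the second claim.

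If $x\in E^{+s}$, the ball $B_{r+s}(x)$ contains a ball $B_r(y)$ with $y\in E$. This gives the first claim of (ii). It implies $1_{E^{+2r}\setminus\Omega}\le Cr^{-d}\int_{|h|<3r}|\delta_hk_\Omega|\,dh$, which gives the second one.

Finally, $E\subset(E^{+s})^{-s}$ and $(E^{+s})^{+s}\subset E^{+2s}$ by definition. $\square$

The second lemma goes in the opposite direction: a robust design contains a smooth shape with small sensitivity.

**Lemma 8.** *Let $m,s>0$. The following bounds hold even if the infima defining $\pi_{\rm per}$ and $\pi_{\rm lin}$ are restricted to smooth shapes.*

(i) *For any cost, $\pi_{\rm per}(m)\le(1+\frac ms)\,\pi_{\rm wc}(s)$.*

(ii) *For a monotone cost, $\pi_{\rm lin}(m)\le(1+\frac ms)\,\pi_{\rm wc}(s)$.*

(iii) *For any cost, $\pi_{\rm lin}(m)\le C\pi_{\rm wc}(m)^\alpha$, where $\alpha$ corresponds to the exponent $q$ of Lemma 2 (ii).*

*Proof.* Let $\Omega$ be a shape and $\eta=\mathcal J_s(\Omega)-J_0$. If $\Omega^{-s}\subset\Omega'\subset\Omega$, then $\mathcal C(\Omega')+\ell|\Omega|\le J_0+\eta$. Together with $J(\Omega')\geq J_0$, this gives
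$$X(\Omega')+\ell|\Omega\setminus\Omega'|\le\eta,\qquad0\le\mathcal C(\Omega')-J_0+\ell|\Omega|\le\eta.\tag{13}$$
Let $0<\varepsilon<s/2$. By mollification, there is a smooth $\phi$ with $|\nabla\phi|\le1$ which is uniformly within $\varepsilon$ of $\min(\operatorname{dist}(\cdot,O\setminus\Omega),s)$. For $t\in T=(\varepsilon,s-\varepsilon)$, the shape $\Omega_t=O\cap\{\phi>t\}$ lies between $\Omega^{-s}$ and $\Omega$. By Sard's theorem, it is smooth for almost every $t$.

(i): The coarea formula and (13) give $\ell\int_T\operatorname{Per}(\Omega_t)\,dt\le\ell|\Omega\setminus\Omega^{-s}|\le\eta$. So some smooth $\Omega_t$ satisfies $\mathcal P_m(\Omega_t)-J_0\le\eta+m\eta/(s-2\varepsilon)$. Let $\varepsilon\to0$ and minimize over $\Omega$.

(ii): By (5), the function $\gamma(t)=\mathcal C(\Omega_t)$ is nondecreasing. If $V\in\Theta_{ad}$, $|V|\le1$ and $\tau>0$ is small, then $(I+\tau V)(\Omega_t)\supset\Omega_{t+\tau}$, because $|\nabla\phi|\le1$. Hence $\mathcal C((I+\tau V)(\Omega_t))\le\gamma(t+\tau)$. It follows that
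$$\mathcal S(\Omega_t)\le\gamma'(t)$$
wherever $\gamma$ is differentiable. By (13), $\int_T\gamma'\,dt\le\eta$, and we conclude as in (i).

(iii): Take $s=m$. By (2), $\mathcal S$ is at most $C$ times the sum of the sensitivities of the $c_i$. The argument of (ii) applies to each $c_i$. Thus $\mathcal S(\Omega_t)$ is bounded almost everywhere by a function whose integral on $T$ is at most
$$C\sum_i\big(c_i(\Omega^{-m})-c_i(\Omega)\big)\le C|\Omega\setminus\Omega^{-m}|^\alpha\le C\eta^\alpha.$$
Here we used Lemma 2 and (13). As $\eta\le C$, we conclude as before. $\square$

*Proof of Theorem 6.* Let $E=E_m(\Omega)$. By (5) and Lemma 7,
$$\mathcal J_m(F_m(\Omega))\le\mathcal C(\Omega)+C\int_{\Omega\setminus E}|e_\Omega|^2dx+\ell|E^{+m}|\le J_0+C\big(X(\Omega)+\omega_\Omega(m)+m\big).$$
Since $X(\Omega)\le\mathcal G_m(\Omega)-J_0$, point (i) reduces to the inequality
$$\omega_\Omega(m)\le C(\mathcal G_m(\Omega)-J_0+m).$$
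For $\widetilde{\mathcal J}_m$ this is Theorem 1, and for $\mathcal P_m$ it is (3). For $\mathcal J^{\rm reg}_m$, take the field $W$ of Lemma 4 with $r=m$, and let $\Omega'=(I+tW)(\Omega)$ with $t<1/d$. By (9),
$$\mathcal J^{\rm reg}_m(\Omega)\ge\mathcal C(\Omega')+\ell|\Omega|\ge J_0+\ell(|\Omega|-|\Omega'|)\ge J_0+\ell(\kappa t-Ct^2)\mu,$$
and it suffices to fix $t$ small.

Point (i) bounds $\pi_{\rm wc}$ by each of the other three prices. Conversely, $\pi_{\rm reg}\le\pi_{\rm wc}$, and Lemma 8 with $s=m$ gives $\pi_{\rm lin},\pi_{\rm per}\le2\pi_{\rm wc}$, with smooth competitors. This proves (ii) and (iii). $\square$

**Remark 1.** Some filter is necessary. Removing a suitable finite set of points from $\Omega$ does not change $\widetilde{\mathcal J}_m$, but makes $\Omega^{-m}$ empty. The filtered shape is the trace on $O$ of a union of balls of radius $m$. This supports the link between robustness and thickness constraints suggested in [3, §5.2.4].

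**Remark 2.** The robustness comes from the volume term, which is kept out of the linearization, as in the computations of [3]. If $J$ itself were linearized, a minimizer of $J$ would have zero shape derivative and would not be penalized at all.

**Remark 3.** Perturbations of the loads of size $O(m)$ in $H'$, and of the moduli of size $O(m)$ in $L^\infty$, change the cost by $O(m)$ uniformly in the shape. Their linearized contributions are also $O(m)$. For small $m$, Theorem 6 therefore still holds when the three kinds of uncertainty considered in [3] are present together.

### 4.2. Worst-case design for general costs

For a non-monotone cost, the worst perturbation is no longer the erosion, and the exact functional is much harder to evaluate. The linearized functional still gives a guarantee.

**Theorem 9.** *Let $\mathcal C$ be any cost and $0<m\le1$. If $\Omega$ satisfies (4), then*
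$$\mathcal J_m(F_m(\Omega))-J_0\le C\big(\widetilde{\mathcal J}_m(\Omega)-J_0+m\big)^\beta,\qquad\beta=\frac{q-2}{q+2},$$
*with $\beta=1$ if $q=\infty$. With the exponent $q$ of Lemma 2 (ii), this holds for every shape, and*
$$\pi_{\rm wc}(m)\le C(\pi_{\rm lin}(m)+m)^\beta,\qquad\pi_{\rm lin}(m)\le C\pi_{\rm wc}(m)^\alpha .$$

*Proof.* Let $\eta=\widetilde{\mathcal J}_m(\Omega)-J_0+m$. We may assume $\eta\le1$, since $\mathcal J_m$ is bounded. Theorem 1 (ii) gives $\omega_\Omega(m)\le C\eta^{1/(2-\alpha)}$.

By Lemma 7, every competitor $\Omega'$ in the definition of $\mathcal J_m(F_m(\Omega))$ satisfies $|\Omega'\Delta\Omega|\le C\omega_\Omega(m)$. So does $F_m(\Omega)$ itself. Lemma 2 (i) and Hölder's inequality yield
$$\mathcal J_m(F_m(\Omega))\le J(\Omega)+C\omega_\Omega(m)^\alpha\le J_0+C\eta^{\alpha/(2-\alpha)},$$
and $\alpha/(2-\alpha)=\beta$. The last inequality of the theorem is Lemma 8 (iii). $\square$

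## 5. The limit of small uncertainties

### 5.1. The first-order term of the price of robustness

Let $P_*=\inf\{\operatorname{Per}(\Omega):X(\Omega)=0\}$, with $P_*=+\infty$ if $J$ has no minimizer.

**Theorem 10.** (i) *For any cost, let $X(\Omega_n)\to0$ and $\sup_n\mathcal S(\Omega_n)<\infty$. Then a subsequence converges in measure to a minimizer $\Omega$ of $J$, and along this subsequence $\ell\operatorname{Per}(\Omega)\le\liminf\mathcal S(\Omega_n)$.*

(ii) *For any cost, $\pi_{\rm lin}(m)/m$ and $\pi_{\rm per}(m)/m$ tend to $\ell P_*$ as $m\to0$.*

(iii) *For a monotone cost, $\pi_{\rm wc}(m)/m$ also tends to $\ell P_*$, and the limit in (ii) is unchanged if only smooth shapes are allowed.*

Thus the sensitivity blows up along every minimizing sequence, unless the nominal problem has a solution of finite perimeter. When it has one and the cost is monotone, the linearized and exact optimal values agree up to $o(m)$.

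For (iii) we need a one-sided Minkowski content which ignores thin parts. It is close in spirit to the results of [9, 10].

**Lemma 11.** *Let $\operatorname{Per}(\Omega)<\infty$, $\theta>0$ and $T_r=\{x\in O\setminus\Omega:|\Omega\cap B_r(x)|\ge\theta r^d\}$. Then $\limsup_{r\to0}|T_r|/r\le\operatorname{Per}(\Omega)$.*

*Proof.* Let $\nu$ be the perimeter measure of $\Omega$ in $O$. For $x\in O$ and $r\le1$, the convex set $U_x=O\cap B_r(x)$ contains a ball of radius $\kappa r$. The relative isoperimetric inequality thus holds with a uniform constant:
$$\min(|U_x\cap\Omega|,|U_x\setminus\Omega|)^{1-1/d}\le C\nu(B_r(x)).$$
Fix $0<\varepsilon<\theta$. Let $T'_r$ be the part of $T_r$ where $|U_x\setminus\Omega|<\varepsilon r^d$, and let $T_r''$ be the rest.

For $x\in T_r'$, we get $|U_x\setminus\Omega|\le C\varepsilon^{1/d}r\,\nu(B_r(x))$. Covering $T'_r$ by such balls, with bounded overlap, gives $|T_r'|\le C\varepsilon^{1/d}r\operatorname{Per}(\Omega)$.

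For $x\in T_r''$, we get $\nu(B_r(x))\ge\kappa_\varepsilon r^{d-1}$ for some $\kappa_\varepsilon>0$. By Fubini's theorem,
$$\frac{|T''_r|}r\le\int_O\int_{B_1(0)}\frac{1_{O\setminus\Omega}(y+rz)}{\max\big(\kappa_\varepsilon,\ r^{1-d}\nu(B_r(y+rz))\big)}\,dz\,d\nu(y).$$
We apply De Giorgi's blow-up theorem [6, Theorem 3.59] at $\nu$-almost every $y$, with outer normal $n$. The numerator converges in measure to $1_{\{z\cdot n>0\}}$. The quantity $r^{1-d}\nu(B_r(y+rz))$ converges to the area of the section of $B_1(0)$ at height $z\cdot n$. The inner integral is therefore bounded by $C/\kappa_\varepsilon$, and its limit is at most $1$. Dominated convergence gives $\limsup|T_r''|/r\le\operatorname{Per}(\Omega)$. Finally, let $\varepsilon\to0$. $\square$

*Proof of Theorem 10.* (i): By Theorem 1 (ii) and Lemma 2 (ii), $\limsup_n\omega_{\Omega_n}(r)\le C'r$ for all $r\le1$, with $C'$ independent of $r$. The Kolmogorov-Riesz theorem gives a subsequence converging to some $\Omega$, and $X(\Omega)=0$ by continuity.

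Let $V\in C_c^\infty(O)^d$ with $|V|\le1$. Apply (8) to $\Omega_n$ and $tV$, with the single set $Q_1=O$. Let $n\to\infty$, divide by $t$, and let $t\to0$. We find $-\ell\int_\Omega\operatorname{div}V\,dx\le\liminf\mathcal S(\Omega_n)$, which is the claim.

(ii): A minimizer $\Omega$ of $J$ satisfies $\mathcal C'(\Omega)(V)=-\ell\int_\Omega\operatorname{div}V\,dx$, so that $\mathcal S(\Omega)=\ell\operatorname{Per}(\Omega)$. Hence $\pi_{\rm lin}(m)$ and $\pi_{\rm per}(m)$ are at most $\ell mP_*$. The lower bound for $\pi_{\rm lin}$ follows from (i). That for $\pi_{\rm per}$ follows from the compactness and lower semicontinuity properties of the perimeter.

(iii): Lemma 8 (i) gives $\pi_{\rm wc}(m)\ge\pi_{\rm per}(\Lambda m)/(1+\Lambda)$. Letting $m\to0$, then $\Lambda\to\infty$, we obtain $\liminf\pi_{\rm wc}(m)/m\ge\ell P_*$.

For the upper bound, let $\Omega$ be a minimizer of $J$ with finite perimeter, $0<\varepsilon<1$, and $E=E_{\varepsilon m}(\Omega)$. By Lemma 7 (ii), $E^{+m}\setminus\Omega\subset T_{(1+\varepsilon)m}$ for some $\theta$ independent of $m$. By (5), Lemma 7 and (3),
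$$\mathcal J_m(E^{+m})\le J_0+C\varepsilon m(\operatorname{Per}(\Omega)+1)+\ell\,|T_{(1+\varepsilon)m}| .$$
Divide the excess by $m$, apply Lemma 11, and let $\varepsilon\to0$. This gives $\limsup\pi_{\rm wc}(m)/m\le\ell\operatorname{Per}(\Omega)$.

The claim about smooth shapes follows from Lemma 8, applied with $s=\varepsilon m$ and $\varepsilon\to0$. $\square$

**Remark 4.** If neither $\emptyset$ nor $O$ minimizes $J$, then $P_*>0$ by compactness. For a monotone cost we then have $\pi_{\rm wc}(m)\ge\kappa m$ for small $m$, and the additive term $m$ can be dropped from the conclusion of Theorem 6 (iii).

### 5.2. An example with microstructure

We finally show that Theorem 6 applies in situations which no first-order expansion in $m$ describes. The estimate on $\pi_{\rm per}$ below is an adaptation of the known branching law of [11, 15]. What is new is its transfer to the other three problems.

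**Proposition 12.** *Let $O$ be the unit ball and let the cost be the compliance. For any $A,B$ as in Section 2, there are a load $f$ and a number $\ell>0$ such that each of the four prices lies between $\kappa m^{2/3}$ and $Cm^{2/3}$ for small $m$.*

*Proof.* By Theorem 6 (ii), it suffices to treat $\pi_{\rm per}$.

• *Choice of the data.* Let $\tau=e_d\otimes e_d$, $\xi=(A-B)^{-1}\tau$, $\ell=\tau:\xi$ and $A_*=A-\frac121_O(A-B)$. Let $w$ solve $\operatorname{div}(Ae(w))=\frac12\operatorname{div}(1_O\tau)$ in $\mathbb R^d$, with $\nabla w\in L^2$. By Eshelby's theorem [18], $e(w)$ is constant in $O$. This holds in any dimension, because an even singular integral of $1_O$ vanishes in the ball $O$.

Add a linear field to $w$ so that its strain in $O$ is $\xi$. Then multiply by a function in $C_c^\infty(D)$ equal to $1$ near $\overline O$, and call the result $u_*$. The load $\langle f,v\rangle=\int_DA_*e(u_*):e(v)\,dx$ vanishes near $\overline O$.

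For a shape $\Omega$, let $b=1_\Omega-\frac121_O$, so that $A_\Omega=A_*+b(A-B)$. With $z=u_\Omega-u_*$, we find
$$J(\Omega)=\langle f,u_*\rangle+\tfrac\ell2|O|+a_\Omega(z,z),\qquad a_\Omega(z,v)=-\int_Ob\,\partial_dv_d\,dx\quad\forall v\in H.$$
Thus $a_\Omega(z,z)$ is comparable to $\|\partial_db\|^2_{H^{-1}(\mathbb R^d)}$. The next step shows that this quantity can be made arbitrarily small. Consequently $X(\Omega)=a_\Omega(z,z)$.

• *Upper bound.* For $0\le\vartheta\le\pi/2$, set
$$\Gamma(t,\vartheta)=\tfrac12\operatorname{sgn}\big(\sin t\,(\cos t+\cos\vartheta)\big),\qquad\Xi(t,\vartheta)=\int_0^t\Gamma(s,\vartheta)\,ds.$$
The sign of $\Gamma$ changes at $t\in\pi\mathbb Z$ and at $t=\pi\pm\vartheta$ modulo $2\pi$. The function $\Xi$ is bounded and Lipschitz, and $\Xi(t,\pi/2)=\frac12\Xi(2t,0)$.

Let $p>0$ be small, $p_j=2^{-j}p$, and let $n$ be the first integer with $3^{-n}\le p^2$. Then $3^jp_j\le3p^{1/5}$ for $j\le n$. On the shell $\Sigma_j=\{3^{-j-1}<1-|x|\le3^{-j}\}$, $0\le j<n$, let $\vartheta_j$ be the affine function of $|x|$ which increases from $0$ to $\pi/2$. Define
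$$b=\Gamma(x_1/p_j,\vartheta_j),\qquad\psi=p_j\,\Xi(x_1/p_j,\vartheta_j)\quad\text{on }\Sigma_j .$$
In the rest of $O$, set $b=\frac12$ and $\psi=3^n(1-|x|)\,p_n\,\Xi(x_1/p_n,0)$. Extended by zero, $\psi$ is Lipschitz.

Both $\partial_d\psi$ and $b-\partial_1\psi$ are bounded by $C3^jp_j$ on $\Sigma_j$, and by $C$ in the last layer. Since $\partial_db=\partial_1\partial_d\psi+\partial_d(b-\partial_1\psi)$,
$$\|\partial_db\|_{H^{-1}}^2\le C\sum_{j<n}3^{-j}(3^jp_j)^2+C3^{-n}\le Cp^2 .$$
In $\Sigma_j$, the interfaces form three families of graphs $x_1=\varphi(x_2,\dots,x_d)$ with small slopes and spacing of order $p_j$. Their total area is at most $C3^{-j}/p_j$. The spheres bounding the shells add at most $Cn$. Hence $\operatorname{Per}(\Omega)\le C/p$, and the choice $p=m^{1/3}$ gives $\pi_{\rm per}(m)\le Cm^{2/3}$.

• *Lower bound.* Let $\Omega$ be any shape, and let $b_r$ be a mollification of $b$ at scale $r\le1$. Then $\|b-b_r\|^2_{L^2}\le Cr(\operatorname{Per}(\Omega)+1)$. Poincaré's inequality in the variable $x_d$ gives
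$$\|b_r\|^2_{L^2}\le C\|\partial_db_r\|_{L^2}^2\le Cr^{-2}X(\Omega).$$
Since $\|b\|^2_{L^2}=|O|/4$, taking $r=m^{1/3}$ yields $m^{2/3}\le C\big(X(\Omega)+m\operatorname{Per}(\Omega)+m\big)$. This is the lower bound for small $m$. $\square$
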